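# A short proof of consistency for guided structure learning of Poisson DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the consistency of Or-PPGM, an algorithm of Nguyen, Chiogna, Risso and Banzato that learns a Directed Acyclic Graph (DAG) from counts when a topological ordering is available. We give a self-contained proof based on one elementary inequality for the exponential function and on Markov's inequality. The proof covers a fixed or growing number of nodes, uniformly over parameters and orderings. It needs weaker assumptions than the original one, and shows that the probability of returning a wrong graph decays faster than any power of the sample size.

## 1 Introduction

Multivariate counts, such as gene expression measurements, are often described by a directed graph in which each variable is Poisson given its parents. Park and Raskutti (2015) show that such a graph is identifiable and learn it by exploiting overdispersion. If the order of the variables is known, only the parents of each node remain to be selected. For this task, Nguyen et al. (2024), henceforth NCRB, propose Or-PPGM, a version of the PC algorithm (Spirtes et al., 1993) driven by Wald tests in local Poisson regressions. Their main result, Theorem 1, states that it recovers the true graph with probability tending to one.

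The proof in NCRB, the only one we know, builds on Yang et al. (2012) and Nguyen and Chiogna (2021). After conditioning on truncation events, it controls the sample information by Hoeffding's inequality and the score by a moment generating function. Two Taylor expansions and an upper eigenvalue bound then give consistency of the estimates. These results are transferred to submodels, and errors of the first and second kind are bounded separately.

Other tools are available for such problems. Bach (2010, Propositions 1 and 2) uses generalized self-concordance to bound the estimation error by the score, and to compare Hessians at nearby points. Kuchibhotla (2018, Corollary 3.1 and Example 3.3) obtains a deterministic bound for Poisson regression from a fixed point theorem. The principle that tests with slowly diverging critical values select a model consistently appears in Bauer et al. (1988) and, for the PC algorithm, in Kalisch and Bühlmann (2007).

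In this work, we replace the chain of results in NCRB by a single deterministic lemma on the Wald statistic itself. It follows in a few lines from

$$
e^v-1-v\ \ge\ \frac{v^2}{2+|v|},\qquad v\in\mathbb R, \tag{1.1}
$$

a special case of Lemma 8 in Abeille et al. (2021). Because (1.1) is global, it locates every parameter that fits the data at least as well as the target does. Because the error is measured in standard errors, no upper bound on the information is needed, and both kinds of testing error are excluded together. What remains is to check that polynomially many averages are close to their means, and Markov's inequality does this.

The individual ingredients are known, and our contribution is the short proof that they yield. It uses no conditioning on truncation events, exponential concentration inequality, fixed point theorem, asymptotic normality or identifiability theorem. No lemma of the papers cited above is assumed.

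Sections 2 and 3 recall the model and the algorithm. Section 4 states the assumptions and the theorem, and Section 5 concludes. The whole proof is in Appendices A and B. Appendix C, which the proof does not use, discusses the scope of the assumptions.

## 2 Background on Poisson DAG models

Let $G$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, and fix a topological ordering. Write $pa(s)$ for the parents of $s$, $pre(s)$ for the nodes that precede $s$, and $d=\max_s|pa(s)|$. A vector $\mathbf X=(X_1,\dots,X_p)$ follows the Poisson DAG model if

$$
X_s\mid \mathbf X_{pre(s)}\sim \mathrm{Pois}(\mu_s),\qquad \mu_s=\exp\Big\{\sum_{t\in pa(s)}\theta_{st}X_t\Big\}, \tag{2.1}
$$

with $\theta_{st}\neq0$ for $t\in pa(s)$. We set $\theta_{st}=0$ otherwise and write $\theta_s=(\theta_{st})_{t\ne s}$. Every point of $\{0,1,2,\dots\}^p$ has positive probability. The distribution is *faithful* to $G$ if each of its conditional independences corresponds to a d-separation. In that case, adjacent variables are dependent given any set of other variables.

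The data are $n$ independent copies $\mathbf X^{(i)}=(X_{i1},\dots,X_{ip})$ of $\mathbf X$. We write $\|\cdot\|$ for the Euclidean norm, $\Lambda_{\min}$ for the smallest eigenvalue, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function.

## 3 The Or-PPGM algorithm

For $K\subseteq pre(s)$, put $y_i=X_{is}$ and $x_i=\mathbf X^{(i)}_K$. Up to a constant, the rescaled negative log-likelihood of the regression of $X_s$ on $\mathbf X_K$, and its Hessian, are

$$
l(\beta)=\frac1n\sum_{i=1}^n\big(e^{\langle\beta,x_i\rangle}-y_i\langle\beta,x_i\rangle\big),
\qquad
J(\beta)=\frac1n\sum_{i=1}^n e^{\langle\beta,x_i\rangle}x_ix_i^T. \tag{3.1}
$$

Let $\hat\beta$ minimize $l$ over a closed set $\Theta_{s|K}\subseteq\mathbb R^K$. This covers both unconstrained estimation and the compact parameter set of NCRB. For $t\in K$, the Wald statistic is

$$
Z_{st|K}=\sqrt n\,\hat\beta_t/\sigma_t,\qquad \sigma_t=\sqrt{[J(\hat\beta)^{-1}]_{tt}},
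$$

and the test at level $\alpha$ rejects when $|Z_{st|K}|>\Phi^{-1}(1-\alpha/2)$. Any decision may be taken when the statistic is undefined. Here $J$ is the information per observation. Using the total information would only rescale the critical value.

Given $\alpha$ and a stopping level $0\le m\le p-2$, the estimate $\hat G(\alpha)$ is computed as follows.

**Algorithm 1 (Or-PPGM).** Start with all the edges $t\to s$, $t\in pre(s)$. For $\ell=0,1,2,\dots$:

1. Record the current parent set $K_s$ of each node $s$.
2. For each current edge $t\to s$, go through the sets $S\subseteq K_s\setminus\{t\}$ with $|S|=\ell$. Delete the edge as soon as a test based on $Z_{st|S\cup\{t\}}$ does not reject.
3. Stop if $\ell=m$, or if $|K_s\setminus\{t\}|<\ell$ for every remaining edge $t\to s$.

A *test* is thus a triple $(s,t,K)$ with $t\in K\subseteq pre(s)$ and $|K|\le m+1$. There are at most $p^{m+2}$ of them. We call a test *decisive* if

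- $t\in pa(s)$, or
- $t\notin pa(s)$ and $K=pa(s)\cup\{t\}$.

Only decisive tests need to be analysed.

## 4 Statistical guarantees

In this section, $p$, $m$, the graph and its coefficients may all change with $n$. The constants in the assumptions may not.

### 4.1 Assumptions

We first recall the hypotheses of NCRB. Condition (S0) collects their standing assumptions, and (S1)–(S4) are their Assumptions 1–4. The set $\Theta\subset\mathbb R^{p-1}$ is compact and contains every $\theta_s$. Vectors indexed by $K$ are padded with zeros, and $\Theta_{s|K}$ is the corresponding section of $\Theta$.

**(S0)** The distribution is faithful to $G$, and $X_s\mid\mathbf X_K\sim\mathrm{Pois}(\exp\langle\theta_{s|K},\mathbf X_K\rangle)$ for every $K\subseteq pre(s)$.

**(S1)** Each $\theta_{s|K}$ lies in $\Theta$, and its non-zero entries have modulus in $[c,M]$, where $c>0$.

**(S2)** For $\vartheta\in\Theta$, the matrix $I_s(\vartheta)=\mathbb E[e^{\langle\vartheta,\mathbf X_{V\setminus\{s\}}\rangle}\mathbf X_{V\setminus\{s\}}\mathbf X_{V\setminus\{s\}}^T]$ has eigenvalues at least $\lambda_{\min}>0$. Those of $\mathbb E[\mathbf X_{V\setminus\{s\}}\mathbf X_{V\setminus\{s\}}^T]$ are at most $\lambda_{\max}$.

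**(S3)** For each $\delta>0$ there is $c_1$ such that $\mathbb P(X_s\ge\delta\log N)\le c_1N^{-\delta}$ for all $s$ and all integers $N\ge1$.

**(S4)** For some $\nu>0$, $0<\gamma<1/3$ and $a<-1$, each linear predictor with coefficients in $\Theta$ is at least $\gamma\log n-\nu$ with probability $o(n^a)$.

NCRB print the lower bound in (S1) for all entries. We ask it only of the non-zero ones, as in Nguyen and Chiogna (2021, Assumption 4.1).

Our proof needs less. With each decisive test $(s,t,K)$ we associate a target $\beta\in\Theta_{s|K}$, put $\mu=\exp\langle\beta,\mathbf X_K\rangle$, and require the following.

**Assumption 1.** $\mathbb E[(X_s-\mu)\mathbf X_K]=0$. Moreover, $|\beta_t|\ge c>0$ if $t\in pa(s)$, and $\beta_t=0$ otherwise.

**Assumption 2.** $\Lambda_{\min}(\mathbb E[\mu\,\mathbf X_K\mathbf X_K^T])\ge\lambda_{\min}>0$.

**Assumption 3.** For each integer $r\ge1$ there is a constant $C_r$ with $\mathbb E\mu^r\le C_r$ and $\max_j\mathbb EX_j^r\le C_r$.

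Proposition A1 shows that (S0)–(S3) imply Assumptions 1–3. The constants $M$ and $\lambda_{\max}$, and condition (S4), play no part.

Assumption 1 allows the local regressions to be misspecified. This matters, because a regression that omits a parent is overdispersed, so that (S0), taken literally, admits only the empty graph. Our proof makes no use of this degeneracy. Assumptions 1–3 hold, for example, for hub graphs of any size with coefficients of either sign (Appendix C).

### 4.2 Consistency of the Or-PPGM algorithm

**Theorem 1.** *Suppose that Assumptions 1–3 hold, as they do under (S0)–(S4). Fix $A>0$ and $0<b<1/2$, and let $\alpha_n=2(1-\Phi(n^b))$. If*

$$
m\ge\min\{d,p-2\}\qquad\text{and}\qquad p^{m+2}\le n^A, \tag{4.1}
$$

*then, for every $B>0$,*

$$
\mathbb P_\theta\big(\hat G(\alpha_n)\ne G\big)\le Cn^{-B},
$$

*where $C$ depends only on $A$, $B$, $b$ and the constants in Assumptions 1–3. In particular, $\alpha_n\to0$ and $\mathbb P_\theta(\hat G(\alpha_n)=G)\to1$, uniformly over parameters and topological orderings.*

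**Proof.** See Appendices A and B.

This contains Theorem 1 of NCRB, with the same family of significance levels. Their statement does not display (4.1), but both conditions belong to their setting.

- NCRB choose $m$ from the known sparsity of the graph, or else take $m=p-2$. Some such condition is needed, since otherwise the algorithm may stop before it examines any separating set.
- For fixed $p$, the second condition holds for all large $n$. For growing $p$, the last display in the proof of NCRB requires $p^{m+2}n^{-2}\to0$, which is covered by $A=2$.

## 5 Conclusions and remarks

We have derived the consistency of Or-PPGM from one deterministic bound on the Wald statistic and one union bound. For bounded $m$, the number of nodes may grow like any power of $n$.

The same proof gives two further facts. First, the count $p^{m+2}$ includes the tests of all orderings. A single event therefore gives $\hat G=G$ simultaneously for all the orderings that satisfy the assumptions. Second, under (S0)–(S3), Steps 1 and 2 of the proof apply to every test, with $\beta=\theta_{s|K}$. Hence no test at all errs, with probability $1-O(n^{-B})$, whether or not $m$ satisfies the first condition in (4.1).

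## Appendix

## A Reduction to the moment assumptions

**Proposition A1.** *Conditions (S0)–(S3) imply Assumptions 1–3, with $\beta=\theta_{s|K}$.*

**Proof.** By (S0), $\mu=\mathbb E[X_s\mid\mathbf X_K]$.

*Assumption 3.* For $x\ge0$, apply (S3) with $\delta=1$ and $N=\lfloor e^x\rfloor\ge e^x/2$. This gives

$$
\mathbb P(X_j\ge x)\le2c_1e^{-x}, \tag{A.1}
$$

so $\mathbb EX_j^r\le2c_1\,r!$. By Jensen's inequality, $\mathbb E\mu^r\le\mathbb EX_s^r$.

*Assumption 1.* The identity $\mathbb E[(X_s-\mu)\mathbf X_K]=0$ is immediate. If $\beta_t=0$, then $X_s$ and $X_t$ are independent given $\mathbf X_{K\setminus\{t\}}$. For $t\in pa(s)$, faithfulness excludes this, so $|\beta_t|\ge c$ by (S1). If $t\notin pa(s)$ and $K=pa(s)\cup\{t\}$, then $\mu=\mu_s$ by (2.1). Since $\mathbf X_K$ has full support, $\beta_t=0$.

*Assumption 2.* Conditioning on $\mathbf X_K$ and on $\mathbf X_{pre(s)}$ gives

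$$
\mathbb E[\mu\,\mathbf X_K\mathbf X_K^T]=\mathbb E[X_s\mathbf X_K\mathbf X_K^T]=\mathbb E[\mu_s\mathbf X_K\mathbf X_K^T].
$$

This is a principal submatrix of $I_s(\theta_s)$, so (S2) applies. ∎

## B Proof of Theorem 1

**Lemma B1.** *In (3.1), fix $\beta\in\Theta_{s|K}$ and put $g=\nabla l(\beta)$ and $Q=J(\beta)$. Suppose that*

$$
\max_i\|x_i\|\le R,\qquad \Lambda_{\min}(Q)\ge\lambda>0,\qquad 3R\|g\|\le\lambda.
$$

*Then $l$ attains its minimum on $\Theta_{s|K}$. At every minimizer $\hat\beta$, the matrix $J(\hat\beta)$ is invertible and, for all $t\in K$,*

$$
\sigma_t\le\frac{2}{\sqrt\lambda},\qquad \frac{|\hat\beta_t-\beta_t|}{\sigma_t}\le\frac{5\|g\|}{\sqrt\lambda}.
$$

**Proof.** We first check (1.1). For $v\ge0$, its left side is at least $v^2/2$. For $v=-w<0$, it is equivalent to $(2+w)e^{-w}+w-2\ge0$. This function vanishes at $0$ and has derivative $1-(1+w)e^{-w}\ge0$.

Take any $u$ with $l(\beta+u)\le l(\beta)$, and put $v_i=\langle u,x_i\rangle$. By (1.1),

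$$
0\ \ge\ l(\beta+u)-l(\beta)=\langle g,u\rangle+\frac1n\sum_{i=1}^n e^{\langle\beta,x_i\rangle}(e^{v_i}-1-v_i)\ \ge\ -\|g\|\|u\|+\frac{u^TQu}{2+R\|u\|}. \tag{B.1}
$$

Hence $\lambda\|u\|\le(2+R\|u\|)\|g\|\le2\|g\|+\lambda\|u\|/3$. So $\|u\|\le3\|g\|/\lambda$ and $R\|u\|\le1$. Substituting these bounds in (B.1) gives $u^TQu\le9\|g\|^2/\lambda$.

The set $\{l\le l(\beta)\}\cap\Theta_{s|K}$ is therefore compact and non-empty, so a minimizer exists. Take $u=\hat\beta-\beta$. Since all $|v_i|\le1$, (3.1) gives $Q/e\preceq J(\hat\beta)\preceq eQ$. The lower bound gives $\sigma_t^2\le e/\lambda$. The upper bound and the Cauchy–Schwarz inequality give

$$
u_t^2\le\sigma_t^2\;u^TJ(\hat\beta)u\le 9e\,\sigma_t^2\|g\|^2/\lambda.
$$

Finally, $e<4$ and $9e<25$. ∎

**Proof of Theorem 1.** Put $\varepsilon=b/4$. All implied constants, and the meaning of "large $n$", depend only on the quantities listed in the theorem. It suffices to treat large $n$.

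*Step 1: one event of high probability.* For each decisive test, let $g=\nabla l(\beta)$ and $Q=J(\beta)$ be evaluated at its target. Let $\mathcal E$ be the event that

- every count $X_{ij}$ is at most $n^\varepsilon$, and
- every entry of every $g$ and $Q$ is within $n^{\varepsilon-1/2}$ of its expectation.

Each entry is an average of independent copies of $(\mu-X_s)X_j$ or of $\mu X_jX_k$. By Assumption 3 and Hölder's inequality, the centred copies $\eta_1,\dots,\eta_n$ have bounded moments of each order.

In the expansion of $\mathbb E(\sum_i\eta_i)^{2r}$, a term vanishes if some index occurs exactly once. The other terms involve at most $r$ distinct indices, so there are at most $n^rr^{2r}$ of them. Each is at most $\mathbb E\eta_1^{2r}$, again by Hölder's inequality. Markov's inequality now gives

$$
\mathbb P\Big(\Big|\frac1n\sum_i\eta_i\Big|>n^{\varepsilon-1/2}\Big)\le r^{2r}\,\mathbb E\eta_1^{2r}\;n^{-2r\varepsilon},
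\qquad
\mathbb P(X_{ij}>n^\varepsilon)\le C_{2r}\,n^{-2r\varepsilon}.
$$

The event $\mathcal E$ imposes at most $np+p^{m+2}p^2\le n^{A+1}+n^{2A}$ conditions. Taking $r$ large enough, we obtain $\mathbb P(\mathcal E^c)=O(n^{-B})$.

*Step 2: on $\mathcal E$, every decisive test is correct.* By (4.1), $|K|\le m+1\le A\log_2n\le n^\varepsilon$. Assumptions 1 and 2 give $\mathbb Eg=0$ and $\Lambda_{\min}(\mathbb EQ)\ge\lambda_{\min}$. The norm of a vector, or the spectral norm of a square matrix, indexed by $K$ is at most $|K|$ times its largest entry in modulus. Hence, on $\mathcal E$,

$$
\max_i\|x_i\|\le n^{b/2},\qquad \|g\|\le n^{(b-1)/2},\qquad \Lambda_{\min}(Q)\ge\lambda_{\min}-n^{(b-1)/2}.
$$

Lemma B1 applies with $R=n^{b/2}$ and $\lambda=\lambda_{\min}/2$, because $R\|g\|\le n^{b-1/2}\to0$. Together with Assumption 1, it gives

$$
\begin{aligned}
|Z_{st|K}|&\le 5n^{b/2}/\sqrt\lambda\ <\ n^b &&\text{if } t\notin pa(s),\\
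|Z_{st|K}|&\ge c\sqrt{\lambda n}/2-5n^{b/2}/\sqrt\lambda\ >\ n^b &&\text{if } t\in pa(s).
\end{aligned}
$$

The critical value is $n^b$, so a decisive test rejects exactly when $t\in pa(s)$.

*Step 3: on $\mathcal E$, the algorithm returns $G$.* This is the usual argument for the PC algorithm. Every test of a true edge is decisive, so no true edge is deleted, and $pa(s)\subseteq K_s$ throughout.

Suppose that an edge $t\to s$ with $t\notin pa(s)$ is never deleted. Then $pa(s)\subseteq K_s\setminus\{t\}$ throughout, and $|pa(s)|\le\min\{d,p-2\}\le m$. The algorithm therefore reaches level $\ell=|pa(s)|$ and examines $S=pa(s)$. That test is decisive and does not reject, so the edge is deleted, a contradiction. ∎

## C Scope of the assumptions

**Condition (S0).** Suppose that $K\subseteq pre(s)$ omits a parent of $s$. By full support, $\mu_s$ is not constant given $\mathbf X_K$. Whenever the conditional mean is finite,

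$$
\mathrm{Var}(X_s\mid\mathbf X_K)=\mathbb E[X_s\mid\mathbf X_K]+\mathrm{Var}(\mu_s\mid\mathbf X_K)>\mathbb E[X_s\mid\mathbf X_K].
$$

So $X_s\mid\mathbf X_K$ is not Poisson. This is the overdispersion identity used by Park and Raskutti (2015), and it is our reason for stating Theorem 1 under Assumptions 1–3.

**Hub graphs.** Let each node be a root or have a single parent that is a root, with $c\le|\theta_{st}|\le M$ on the edges. Fix $m$ and take $\Theta_{s|K}=\mathbb R^K$.

Every decisive test has $K\supseteq pa(s)$, so the true coefficients satisfy Assumption 1. The roots are $\mathrm{Pois}(1)$, so $\mathbb E\mu_s^r\le\exp(e^{rM})$. Assumption 3 follows, since Poisson moments are polynomials in the mean.

For Assumption 2, let $\mathbf e_j$ be a coordinate vector. The event $\mathbf X_K=\mathbf e_j$ can be forced by prescribing values in $\{0,1\}$ to $K$ and its parents. These are at most $2m+2$ nodes, whose conditional means then lie in $[e^{-M},e^M]$. The event thus has probability at least some $\pi=\pi(m,M)>0$. Hence $\mathbb E[\mu\,\mathbf X_K\mathbf X_K^T]\succeq e^{-M}\pi I$, whatever $p$ is.

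**The hypotheses of NCRB without (S0).** One may drop (S0), define $\theta_{s|K}$ by the score equation in Assumption 1, and impose the lower bound in (S1) on the entries that correspond to edges. The conclusion of Theorem 1 also holds under this reading, with $C$ now depending on $M$ as well. Assumptions 1 and 2 follow from (S1) and (S2), and (A.1) bounds the moments of the counts. Only the moments of $\mu$ need an argument.

First, (S3) forces all $\theta_{st}\le0$. Otherwise, let $s$ be the first node with some $\theta_{st}>0$. With probability at least $e^{-p}/k!$, we have $X_t=k$ while all other predecessors of $s$ vanish. By Jensen's inequality,

$$
\mathbb Ee^{X_s/2}\ge e^{-p}\exp\big(e^{k\theta_{st}}/2\big)/k!\longrightarrow\infty\qquad(k\to\infty),
$$

which contradicts (A.1).

Thus all $\mu_j\le1$, and successive conditioning gives $\mathbb E\mu^r\le\exp\{(m+1)e^{rM}\}$. Since $(m+2)^{m+2}\le p^{m+2}\le n^A$, we have $m=o(\log n)$. For each fixed $r$, the bound is therefore at most $n$ when $n$ is large. The extra factor $n$ in Step 1 is absorbed by increasing $r$.
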